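# When Are Decision Diagrams Necessary for Shapley Importance over Machine Learning Pipelines?

Claude

*Autonomous unpublished manuscript*

## Abstract

To trace a faulty prediction to its origin, one needs importance scores for the source tuples that enter a machine learning (ML) pipeline. The Datascope framework computes exact Shapley values of such tuples for K-nearest neighbor (KNN) models whenever their provenance compiles into a small ordered additive decision diagram (ADD). We ask about the converse. If some method is fast on a particular database, must small diagrams exist for that database?

For star joins with two dimension tables, and for all provenance of bounded width and fan-out, the answer is yes up to a quasi-polynomial loss. This holds on every single database, even against methods with unlimited preprocessing. It assumes that #P requires circuits of size $2^{n^{\Omega(1)}}$, and we prove that this assumption is also necessary. With three dimension tables the answer is unconditionally no. Joining lagged measurements with a calendar table admits a polynomial-time Shapley algorithm, yet requires ordered ADDs of size $2^{\Omega(\sqrt N)}$.

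## 1 Introduction

The Shapley value is a common guide for deciding which training data to inspect first. For KNN models it can be computed exactly on a prepared training set (Jia et al., 2019). Karlaš et al. (2024) moved this computation to the source tables of a pipeline. They reduce the Shapley value to a counting oracle and evaluate the oracle on an ADD. This gives polynomial algorithms for map pipelines, fork pipelines and two-table joins.

Their Appendix A makes a stronger suggestion: that oracles and diagrams are intrinsic to the problem. This matters to a user whose diagram turns out to be huge. Should that user look for a better exact algorithm, or give up on exact values?

Known results do not decide this. Query dichotomies show that *some* database is hard for a given join, but say nothing about the database at hand. Diagram lower bounds do not constrain other algorithms. Hardness results for probabilistic inference apply to general families of large treewidth, but their reductions choose numerical weights. A KNN Shapley instance has no weights to choose, and once the database is fixed, a reduction cannot even add a tuple.

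**Contributions.** We fix the provenance and vary only features and labels, as happens during data debugging.

- We show that every provenance structure of large treewidth is hard, provided that it has bounded width and either two join keys or bounded fan-out. The proof builds weights over a finite field from tuples already in the database. (section 3)
- We deduce that, on these structures, ordered ADDs are quasi-polynomially optimal among all exact methods. This statement is equivalent to a circuit lower bound for #P. (section 3)
- We show that a third dimension table breaks this optimality exponentially. The counterexample is a tractable pipeline of large treewidth. (section 4)

## 2 Problem: Comparing ADDs with Arbitrary Algorithms

**Provenance Structures.** A structure $H$ consists of a set $A$ of variables, one per source tuple, a set $T$ of output tuples, and a nonempty *monomial* $e_t\subseteq A$ for each $t\in T$. The tuple $t$ is *present* in $S\subseteq A$ if $e_t\subseteq S$. Put $N=|A|+|T|$.

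The *width* is $\max_t|e_t|$. The *fan-out* is the largest number of distinct monomials that contain one variable. The treewidth $\mathrm{tw}(H)$ is that of the graph on $A$ in which every monomial forms a clique.

A variable is *shared* if it lies in two distinct monomials. We call $H$ *two-key* if each monomial has at most two shared variables. A star join with two dimension tables is two-key, and remains so after maps and forks.

Fix constants $w$, $\Delta$ and $K$. We call $H$ **tame** if it has width at most $w$ and either is two-key or has fan-out at most $\Delta$. All other constants may depend on $w,\Delta,K$. Logarithms are binary.

**Instances.** An instance on $H$ ranks $T$ strictly by similarity to one validation tuple and labels each tuple as correct or wrong. One real feature realizes any ranking. In a star join, this feature and the label can be stored in the fact table.

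The utility $u(S)$ is 1 if the $K$ highest-ranked present tuples vote correctly, and 0 otherwise. Tied votes go to a fixed label. To define the vote on small sets, we append to the ranking $K$ wrong dummy tuples that are always present. If $S_x$ contains each variable independently with probability $x$, the Shapley value is (Owen, 1972)

$$\varphi(a)=\int_0^1 \mathbb E\big[u(S_x\cup\{a\})-u(S_x\setminus\{a\})\big]\,dx. \tag{1}$$

**Oracles and Diagrams.** Given a variable $a$ and boundary tuples $t',t''$, Karlaš et al. (their Equation 8) consider

$$\Phi(S)=(|S|,\gamma',\gamma''),\qquad S\subseteq A\setminus\{a\}.$$

Here $\gamma'$ tallies the labels of the tuples present in $S$ and ranked at or above $t'$. The tally $\gamma''$ does the same for $S\cup\{a\}$ and $t''$. The value is $\infty$ if a boundary tuple is absent from its set or a tally has more than $K$ votes. The set $\mathcal E$ of finite values has size $O(N)$. The *counting oracle* counts the sets $S$ with a given value, and polynomially many oracle calls determine $\varphi(a)$ (their Theorem 4.1).

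An ADD is a decision diagram whose edges carry increments. It evaluates to their sum along the path of $S$. Every path must read every variable exactly once. The diagram is *ordered* if all paths use the same order, as Datascope requires.

We compare two quantities:

- $\mathrm{ADD}(H)$ is the size of the smallest ordered ADD for $\Phi$, maximized over instances and over $a,t',t''$.
- $\mathrm{Sh}(H)$ is the size of the smallest Boolean circuit that maps an instance on $H$ and a variable $a$ to the integer $|A|!\,\varphi(a)$.

The circuit may depend on $H$ arbitrarily, which models unlimited preprocessing.

**Problem 1.** Does small $\mathrm{Sh}(H)$ force small $\mathrm{ADD}(H)$?

## 3 Pipelines for Which ADDs Are Necessary

### 3.1 Every Tame Structure of Large Treewidth Is Hard

The standard compilation of formulas of small treewidth (Ferrara et al., 2005) carries over to ADDs, as we check in Appendix B.

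**Proposition 3.1.** *For every structure $H$, ordered ADDs for $\Phi$ can be built in time $N^{O(\mathrm{tw}(H)+1)}$.*

Let $\mathrm{IS}(n)$ be the size of the smallest circuit that counts the independent sets of connected planar graphs with at most $n$ vertices and maximum degree at most 3. This counting problem is #P-complete (Xia et al., 2007). Our main technical result is unconditional.

**Theorem 3.2.** *There is a constant $C$ such that, for every tame $H$ and every $n\ge2$,*

$$\mathrm{tw}(H)\ge (n\log N)^C\quad\Longrightarrow\quad \mathrm{IS}(n)\le N^C\,\mathrm{Sh}(H).$$

**Building Weights from Labels.** The proof is in Appendix C. Large treewidth provides a subdivided copy of any small planar graph of degree at most 3. However, the database dictates the length of each subdividing path and the overlaps along it. Each edge therefore carries a $2\times2$ interaction matrix that we do not control.

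We first use Shapley values to recover, as a polynomial in $x$, the probability that none of a chosen set of tuples is present. We evaluate it modulo a prime $q=N^{O(1)}$. Next we attach nine side branches, called *dials*, to each edge. A dial has $O(\log N)$ tuples that we switch on or off through ranks and labels. Whatever its path lengths, a dial can take at least $2q^{8/9}$ values. Growth in $\mathrm{PSL}_2(\mathbb F_q)$ then lets nine dials produce any invertible interaction, up to a scalar and a determinant condition that we can remove.

### 3.2 The Converse

**Hypothesis E.** For some $\varepsilon>0$ and all large $n$, $\mathrm{IS}(n)\ge 2^{n^\varepsilon}$.

By #P-completeness, this holds if any #P function needs circuits of size $2^{n^{\Omega(1)}}$. The following results are proved in Appendix D.

**Theorem 3.3.** *Under Hypothesis E, there is a constant $C'$ such that every tame $H$ satisfies*

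$$\max\{\mathrm{tw}(H),\ \log \mathrm{ADD}(H)\}\le C'\big(\log (N\cdot \mathrm{Sh}(H))\big)^{C'}.$$

*Conversely, if this bound on $\log\mathrm{ADD}(H)$ holds for all star joins with two dimension tables, then Hypothesis E is true.*

**Corollary 3.4. (Arbitrary Families)** *Under Hypothesis E, the following are equivalent for every family of tame structures:*

1. *Shapley values can be computed in quasi-polynomial time.*
2. *The counting oracle can be computed in quasi-polynomial time.*
3. *Ordered ADDs for $\Phi$ can be built in quasi-polynomial time.*
4. *The treewidth is polylogarithmic in $N$.*

The family need not be closed under any operation, and its members need not be efficiently constructible.

## 4 A Pipeline for Which Ordered ADDs Are Not Necessary

**Calendar Joins.** Consider $k$ sensors observed over $k$ days. The training row for sensor $i$ and day $j$ joins a fact $f_{i,j}$ with yesterday's reading, today's reading and a calendar entry:

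$$e_{i,j}=\{f_{i,j},\ r_{i,j-1},\ r_{i,j},\ d_j\},\qquad 1\le i,j\le k.$$

Store the readings of even and odd days in separate tables. This is then a star join with three dimension tables.

For a star join $H$, let $H^\circ$ add $K$ isolated facts, each with its own dimension tuples, and one dimension tuple that joins nothing. These supply the arguments $a,t',t''$ of $\Phi$ in our lower bounds. Let $H_k$ be the calendar join with these additions, so that $N=\Theta(k^2)$.

**Theorem 4.1.** *All Shapley values of every instance on $H_k$ can be computed in polynomial time. For $k$ divisible by 3, $\mathrm{ADD}(H_k)=\Omega(2^{k/3}/k^2)$.*

The proof is in Appendix D. A missing calendar entry cuts the histories of all sensors at once. Between two missing entries, the sensors can be processed separately. A diagram can exploit this only if its reading order depends on which days are missing.

Contracting each sensor's readings gives a $K_{k,k}$ minor, so $\mathrm{tw}(H_k)\ge k$. Treewidth therefore also stops characterizing tractability at three dimension tables.

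## 5 Related Work

Livshits et al. (2021) and Standke & Kimelfeld (2025) classify queries by the complexity of Shapley values. Abramovich et al. (2025) give compilation algorithms for aggregate queries. The hardness proofs in this line construct their own databases. We borrow from Livshits et al. the idea of recovering counts from Shapley values by a linear system, but must find the padding inside the given database.

The closest predecessors of Theorem 3.2 show that small treewidth is necessary for weighted inference (Chandrasekaran et al., 2008; Kwisthout et al., 2010; Amarilli et al., 2016; Amarilli & Monet, 2022). Embedding a planar counting problem through a grid minor comes from this line. Amarilli and Monet compensate for uncontrolled path lengths by tuning probabilities, which we cannot do. Kreutzer & Tazari (2010) need no weights, but use specially designed logical formulas.

Amarilli et al. (2020) bound diagram size from below for all monotone formulas of bounded width and degree. Our diagram lower bounds use the matching argument of Razgon (2014). Gaps between tractable counting and particular compilation targets are known (Beame et al., 2017; Capelli, 2017). Theorem 4.1 gives one for a star join that is tractable under every ranking and labeling. Its shape is a hypergraph version of the graphs of Pohoata (2014) and Davies (2022).

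Several tools in our proof are classical. Removing weights modulo primes and changing bases along edges are due to Valiant (1979; 2008). Bezáková et al. (2020) implement weights by path gadgets that they are free to design. The decomposition in Lemma C.5 is the two-class latent model (see Pearl & Tarsi, 1986).

## 6 Conclusion and Outlook

For exact KNN importance on tame provenance, and under Hypothesis E, no method beats ordered ADDs by more than a quasi-polynomial amount. With three dimension tables, an adaptive reading order wins exponentially.

We have not optimized the exponents, and our lower bounds do not address approximation. We leave open whether *unordered* ADDs are quasi-polynomially optimal for all provenance of bounded width.

## A Preliminary: Results Used in the Proofs

An *induced minor model* represents vertices by disjoint connected branch sets. Two branch sets are adjacent exactly when the vertices they represent are adjacent. For an odd prime $q$, let $\chi$ be the quadratic character of $\mathbb F_q$.

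- **(A1)** For some absolute constant $b$ and all $k\ge2$, treewidth at least $k^b$ forces a $k\times k$ grid minor (Chekuri & Chuzhoy, 2016).
- **(A2)** For some $f(k,d)=O(k^{10}+2^{d^5})$, treewidth at least $f(k,d)$ and maximum degree at most $d$ force a $k\times k$ grid as an induced minor (Korhonen, 2023).
- **(A3)** Given a planar graph of maximum degree at most 4, one can find in polynomial time a subdivision of it inside a grid of polynomial size (Tamassia & Tollis, 1989).
- **(A4)** If $h\in\mathbb F_q[x]$ is not a constant times a square, then $|\sum_x\chi(h(x))|\le\deg(h)\sqrt q$ (Weil; see Lidl & Niederreiter, 1997, Theorem 5.41).
- **(A5)** If $X_1,X_2,X_3\subseteq\mathcal G=\mathrm{PSL}_2(\mathbb F_q)$ and $|X_1||X_2||X_3|>2|\mathcal G|^3/(q-1)$, then $X_1X_2X_3=\mathcal G$ (Gowers, 2008; Nikolov & Pyber, 2011).

## B Constructing ADDs

Consider a diagram that reads each variable of $A$ exactly once on every path, and whose edges carry sets of output tuples. It *tracks* $H$ if, for every $S$, the sets along the path of $S$ partition the tuples present in $S$.

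**Lemma B.1.** *A tracking diagram yields an ADD for $\Phi$, and the counting oracle, in time polynomial in its size and $N$. The ADD is ordered if the diagram is.*

*Proof.* If $a\in e_{t'}$, then $\Phi\equiv\infty$. Otherwise assign increments as follows.

- High edges of variables other than $a$ add 1 to the first coordinate.
- An edge carrying $t$ adds its label to $\gamma''$ if $t$ ranks at or above $t''$.
- It also adds that label to $\gamma'$ if $t$ ranks at or above $t'$ and $a\notin e_t$.
- Low edges of variables in $e_{t'}\cup e_{t''}$ get $\infty$.

Add the dummy votes at the root. Then fix $a=1$, merging its increments into neighboring edges. All increments are nonnegative, so a partial tally overflows only if the total does. The result computes $\Phi$.

Paths correspond bijectively to sets $S$, whether or not the diagram is ordered. Dynamic programming over pairs of a node and a value counts them. ∎

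**Proof of Proposition 3.1.** Let $\tau=\mathrm{tw}(H)+1$. Find a tree decomposition of width $O(\tau)$ in time $2^{O(\tau)}N^{O(1)}$ (Bodlaender et al., 2016). Splitting recursively at centroid bags gives a path decomposition of width $O(\tau\log N)$.

Read the variables in order of first appearance. Remember the values of those that share a monomial with an unread variable. These lie in one bag, so there are $N^{O(\tau)}$ states. Record each present tuple when its last variable is read, and apply Lemma B.1. ∎

## C Proof of Theorem 3.2

Since $N>\mathrm{tw}(H)\ge(n\log N)^C$, we have $n\le N$, and choosing $C$ large makes $N$ as large as we need. Put

$$\rho=2w+2,\qquad \ell=\lceil\log(2N^{30})\rceil.$$

Let $G$ be a connected planar graph with between 2 and $n$ vertices and maximum degree at most 3. We will count its independent sets.

### C.1 Finding Frames

The *overlap graph* $\mathcal O$ has one output tuple for each distinct monomial. Two tuples are adjacent if their monomials intersect.

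**Lemma C.1.** *If $H$ is tame and $\mathrm{tw}(H)$ exceeds a suitable polynomial in $k$, then $\mathcal O$ has the $k\times k$ grid as an induced minor.*

*Proof.* Suppose the fan-out is at most $\Delta$. Then $\mathcal O$ has maximum degree at most $w\Delta$. In a tree decomposition of $\mathcal O$, replace each tuple by its variables. The tuples containing a given variable form a clique, so this shows $\mathrm{tw}(H)+1\le w(\mathrm{tw}(\mathcal O)+1)$. Apply (A2).

Suppose $H$ is two-key. Let $B$ be the graph on the shared variables in which two are adjacent if they occur together. Attaching one bag per monomial gives $\mathrm{tw}(H)\le\max\{\mathrm{tw}(B),w-1\}$. Choosing one tuple per edge of $B$ exhibits the line graph of $B$ as an induced subgraph of $\mathcal O$.

By (A1), $B$ has a minor model of the $k\times k$ grid with every edge subdivided once. Give each original grid vertex the edges of a spanning tree of its branch set, and one edge to each neighboring branch set. Give the spanning tree of each subdivision vertex's branch set to one of its two neighbors. These edge sets form an induced grid model in the line graph. ∎

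**The Skeleton.** Construct a graph $G^+$ from $G$ as follows.

1. Add pendant edges, called *stubs*, until each vertex of $G$ has degree 3.
2. Subdivide each edge of $G$ nine times. The new vertices are *taps*.
3. Attach to each tap $z_0$ a path $z_0z_1\cdots z_\ell$. Give each of $z_1,\dots,z_\ell$ a pendant edge, called a *switch*, and give $z_\ell$ a stub. This attachment is a *dial*.

The graph $G^+$ is planar, has $O(n\log N)$ vertices, and has only degrees 1 and 3.

A *frame* is an induced subgraph of $\mathcal O$ of the following shape. Each degree-3 vertex of $G^+$ becomes a *junction*, which is either one tuple or a triangle. A junction has three *ports*: the three tuples of the triangle, or the single tuple taken three times. Each edge between junctions becomes a path between the corresponding ports, with at least $\rho$ interior tuples. Each pendant edge becomes a path of at least $\rho$ tuples hanging from its port.

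**Lemma C.2.** *Given an induced grid model of side a suitable polynomial in $n\log N$, one can find any constant number of disjoint, mutually nonadjacent frames in polynomial time.*

*Proof.* Apply (A3) to disjoint copies of $G^+$ and scale the drawing by $\rho+3$. This gives an induced subdivision in the grid, with at least $\rho+2$ interior vertices per edge. Let $X_v$ denote the branch set of a vertex $v$.

For each edge $uv$, take a shortest path from $X_u$ to $X_v$ through the branch sets that subdivide $uv$. Its interior is an induced path with at least $\rho+2$ tuples. Only the first has a neighbor in $X_u$, and only the last has one in $X_v$. Interiors of different edges are nonadjacent.

At a degree-3 vertex $v$, consider $X_v$ together with the first two tuples of each incident interior. Call the three second tuples *terminals*. They have degree 1 in this graph. Delete vertices greedily to obtain a minimal connected induced subgraph that contains the terminals.

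Every nonterminal is now a cut vertex, so the block–cut tree has exactly three leaves. It therefore has one node of degree 3 and no other branching. A block with at least three vertices consists of cut vertices, so it must be that node and must be a triangle. The subgraph is thus a subdivided claw or a triangle with three pendant paths. Its center contains no terminal, so each path keeps at least $\rho$ tuples. ∎

Take $4w(w+K)+1$ frames. Call one with the fewest tuples the *working frame*, and let $m$ be its number of tuples. The others will serve as padding.

### C.2 From Shapley Values to Polynomials

For $F\subseteq T$, write $e_F=\bigcup_{t\in F}e_t$. By inclusion–exclusion, the probability that no tuple of $F$ is present in $S_x$ is

$$R_F(x)=\sum_{J\subseteq F}(-1)^{|J|}x^{|e_J|}\in\mathbb Z[x]. \tag{2}$$

**Lemma C.3.** *For every subset $F$ of the working frame, $R_F$ can be computed in polynomial time from Shapley values of instances on $H$.*

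*Proof.* We have $\deg R_F\le d:=wm$. The other frames have at least $4w(w+K)m$ tuples and maximum degree 3. Greedy selection gives $w(w+K)m$ of them with pairwise disjoint monomials. At least $(w+K)m\ge d+K$ of these monomials have a common size $s$. Choose such tuples $g_0,\dots,g_d,h_1,\dots,h_{K-1}$. Their monomials are disjoint from $e_F$.

Fix $0\le j\le d$ and put $F_j=F\cup\{g_0,\dots,g_j\}$. Rank the $h_i$ first, then $F_j$ with correct labels, then all remaining tuples with wrong labels. Let $u_\beta$ be the utility when $\beta\in\{0,1\}^{K-1}$ indicates which $h_i$ are correct. Put $\tilde u=\sum_\beta(-1)^{|\beta|}u_\beta$.

If some $h_i$ is absent, its label is irrelevant and $\tilde u=0$. Otherwise, the $K$-th vote is correct exactly when some tuple of $F_j$ is present. Let $k_0\in\{1,\dots,K\}$ be the number of correct votes needed for a correct prediction. Then

$$\tilde u=\mathbb 1\{\text{all }h_i\text{ present}\}\big(\kappa_0+\kappa\,\mathbb 1\{\text{some tuple of }F_j\text{ present}\}\big),$$

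where $\kappa_0$ is a constant and $\kappa=(-1)^{k_0-1}\binom{K-1}{k_0-1}\ne0$.

By (1), the Shapley value in $\tilde u$ of a variable of $g_j$ is

$$\kappa\int_0^1x^{sK-1}(1-x^s)^jR_F(x)\,dx.$$

Linearity gives this number from $2^{K-1}$ queries. A triangular change of basis then gives $\int_0^1x^{sK+sj-1}R_F(x)\,dx$ for $j=0,\dots,d$. These integrals determine the coefficients of $R_F$, because the Cauchy matrix $\big(1/(sK+sj+i)\big)_{0\le j,i\le d}$ is invertible. ∎

### C.3 The Polynomial of a Frame

A *setting* $\sigma$ turns each switch on or off. Let $F_\sigma$ contain all junction tuples, all paths between junctions, and the first tuple of each switch that is on. It contains no other tuple of a pendant path.

In (2), let the bit $b_p$ record whether port $p$ belongs to $J$. Write $e_p^1=e_p$ and $e_p^0=\emptyset$. Because the frame is induced, the only overlaps between its different pieces are those between a path and its own ports. Hence $R_{F_\sigma}$ is the sum, over the port bits, of the product of the following factors.

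- A triangle with monomials $e_1,e_2,e_3$ contributes $\Psi(b_1,b_2,b_3)=(-1)^{b_1+b_2+b_3}x^{|e_1^{b_1}\cup e_2^{b_2}\cup e_3^{b_3}|}$.
- A single-tuple junction with monomial $e$ contributes $\Psi=\mathbb 1\{b_1=b_2=b_3\}(-x^{|e|})^{b_1}$.
- A path with ports $p,p'$ and interior $I$ contributes $L(b,b')=\sum_{J\subseteq I}(-1)^{|J|}x^{|e_J\setminus(e_p^b\cup e_{p'}^{b'})|}$.
- A stub or an off switch contributes the vector $\mathbf 1=(1,1)^\top$.
- An on switch with port $p$ and first tuple $g$ contributes $(1-x^{|e_g|},\,1-x^{|e_g\setminus e_p|})^\top$.

In the last case, $1\le|e_g\setminus e_p|<|e_g|\le w$. Indeed, $g$ overlaps both $p$ and the next tuple of its path, and those two are disjoint.

Fix an odd prime $q$. Write $\mathrm{val}$ for the order of vanishing at $x=0$ in $\mathbb F_q[[x]]$.

**Lemma C.4.** *Every path matrix satisfies $L\equiv\mathbf 1\mathbf 1^\top\pmod x$ and $2w+1\le\mathrm{val}\det L<\infty$.*

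*Proof.* Write the path, including its ports, as $t_0,\dots,t_{r+1}$. Only consecutive tuples overlap. Every interior tuple shares a variable with another interior tuple, and this variable lies in neither port. So only $J=\emptyset$ contributes to the constant term.

Put $\alpha_i=|e_{t_i}\cap e_{t_{i+1}}|\ge1$. Then $L=M_0D_1M_1\cdots D_rM_r$, where

$$M_i=\begin{pmatrix}1&1\\1&x^{-\alpha_i}\end{pmatrix},\qquad D_i=\mathrm{diag}(1,-x^{|e_{t_i}|}).$$

Thus $\det L=\pm x^{\delta}\prod_{i=0}^r(1-x^{\alpha_i})$, with $\delta=\sum_{i=1}^r|e_{t_i}|-\sum_{i=0}^r\alpha_i$. Since $|e_{t_i}|\ge\alpha_{i-1}+\alpha_i$, we get $\delta\ge r-1\ge2w+1$. ∎

The next lemma replaces the three port bits of a junction by one central bit.

**Lemma C.5.** *Over $\mathbb F_q[[x]]$, every junction has a decomposition*

$$\Psi(b_1,b_2,b_3)=\sum_{c\in\{0,1\}}\lambda(c)\,U_1(c,b_1)U_2(c,b_2)U_3(c,b_3) \tag{3}$$

*with $\lambda(0)\lambda(1)\ne0$, $U_i\mathbf 1\equiv\mathbf 1\pmod x$, and $\mathrm{val}\det U_i\le w$.*

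*Proof.* For a single tuple, let each $U_i$ be the identity and let $\lambda=(1,-x^{|e|})$.

For a triangle, let $\{i,j,k\}=\{1,2,3\}$, $\nu=|e_1\cup e_2\cup e_3|$ and $\nu_{jk}=|e_j\cup e_k|$. The presence indicators of its tuples have means, covariances and mixed third central moment

$$m_i=x^{|e_i|},\qquad C_{jk}=x^{\nu_{jk}}-m_jm_k,\qquad \Lambda=x^\nu-\sum_i m_ix^{\nu_{jk}}+2m_1m_2m_3.$$

Put $P=C_{12}C_{13}C_{23}$ and $\Theta=\Lambda^2+4P$. Given a square root $\theta$ of $\Theta$, define

$$\xi_\pm=\frac{\Lambda\pm\theta}2,\qquad \lambda_\pm=\frac{\theta\mp\Lambda}{2\theta},\qquad \mu_{\pm,i}=m_i+\frac{\xi_\pm}{C_{jk}}.$$

We have $\xi_\pm^2=\Lambda\xi_\pm+P$, so $\sum_\pm\lambda_\pm\xi_\pm^r$ equals $1,0,P,\Lambda P$ for $r=0,1,2,3$. The $\lambda$-weighted multilinear moments of the $\mu_{\pm,i}$ therefore equal those of the indicators. This proves (3), where $U_i$ has rows $(1,-\mu_{\pm,i})$. Moreover,

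$$\lambda_+\lambda_-=P/\Theta,\qquad \det U_i=\pm\theta/C_{jk}.$$

These identities hold in any field of odd characteristic in which $P\Theta\neq0$ and $\theta$ exists.

The monomials intersect pairwise. Hence $C_{jk}=x^{\nu_{jk}}(1+O(x))$, $\Lambda=x^\nu(1+O(x))$, and $\nu_{12}+\nu_{13}+\nu_{23}>2\nu$. It follows that

$$\Theta=x^{2\nu}h(x),\qquad h\in\mathbb Z[x],\quad h(0)=1. \tag{4}$$

So a root $\theta=x^\nu(1+O(x))$ exists in $\mathbb F_q[[x]]$, and $\lambda_\pm\in\mathbb F_q[[x]]$.

Finally, $e_i$ shares a variable with its outgoing path, and that variable is outside $e_j\cup e_k$. Thus $1\le\nu-\nu_{jk}\le w$. This gives $\mu_{\pm,i}\equiv0\pmod x$ and $\mathrm{val}\det U_i\le w$. ∎

In terms of central bits, a path contributes the matrix $W=U_pLU_{p'}^\top$. All its entries are $1$ modulo $x$.

### C.4 Dials Take Many Values

Fix a dial and a setting $\sigma$ of its switches. Sum out everything beyond junction $z_{j-1}$. This leaves a vector $y_j^\sigma\in\mathbb Z[x]^2$, indexed by the bit of that junction's outgoing port. Its entries have degree at most $N$. Their constant terms are 1, since no tuple beyond the port has its monomial contained in the port's monomial.

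Write $\odot$ for the entrywise product and $s_j^\sigma$ for the vector of switch $j$. Then

$$y_{\ell+1}^\sigma=\mathbf 1,\qquad y_j^\sigma=L_jU_{j,\mathrm{in}}^\top\big[\lambda_j\odot U_{j,\mathrm{switch}}s_j^\sigma\odot U_{j,\mathrm{out}}y_{j+1}^\sigma\big]. \tag{5}$$

**Lemma C.6.** *If $\sigma\ne\sigma'$, then $\det(y_1^\sigma,y_1^{\sigma'})$ is a nonzero polynomial over $\mathbb F_q$.*

*Proof.* Let $j$ be the first switch at which the settings differ. Call $z(1)/z(0)$ the *ratio* of a vector $z$. For two vectors congruent to $\mathbf 1$ modulo $x$, the difference of their ratios has the same valuation as their determinant.

The two switch vectors have determinant $\pm(x^{|e_g|}-x^{|e_g\setminus e_p|})$, of valuation at most $w$. After multiplication by $U_{j,\mathrm{switch}}$, their ratios therefore differ modulo $x^{2w+1}$.

The vectors $y_{j+1}^\sigma$ and $y_{j+1}^{\sigma'}$ are equal if $j=\ell$. Otherwise, both lie in $L_{j+1}\mathbb F_q[[x]]^2$. By Lemma C.4, their ratios after multiplication by $U_{j,\mathrm{out}}$ agree modulo $x^{2w+1}$.

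All these ratios are units, and $\lambda_j$ has nonzero entries. So the two bracketed vectors in (5) are not proportional. They are carried to $y_1^\sigma$ and $y_1^{\sigma'}$ by the same linear map, which is invertible over $\mathbb F_q((x))$. ∎

**Lemma C.7.** *For every prime $q\in[N^{30},2N^{30}]$, there is a point $x_0\in\mathbb F_q^\times$ at which the following hold.*

1. *Every junction has a decomposition (3) over $\mathbb F_q$, with nonzero weights and invertible $U_i$.*
2. *Every $W$ is invertible, and no $W$ or $U_i\mathbf 1$ has a zero entry.*
3. *Every dial has a set $Y\subseteq\mathbb F_q^\times$ of size at least $2q^{8/9}$, on which $\chi$ is constant, with the following property. For each $y\in Y$, some setting makes the tap's weight vector $\lambda\odot U_py_1^\sigma$ a nonzero multiple of $(1,y)$.*

*Proof.* **Square roots.** Let $h_1,\dots,h_r$ be the distinct polynomials arising in (4). Their number and degrees are bounded in terms of $w$. Expand

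$$\sum_{x\in\mathbb F_q}\prod_{i=1}^r\big(1+\chi(h_i(x))\big).$$

The empty subproduct contributes $q$. A subproduct that is a constant times a square is itself a square, since its constant term is 1. Its contribution is nonnegative. Every other subproduct contributes $O(\sqrt q)$ in absolute value, by (A4). Hence all $h_i(x)$ are nonzero squares for at least $2^{-r}q-O(\sqrt q)$ points.

**Degenerate points.** The product of the four entries of $W$ is symmetric in $\mu_+,\mu_-$ at each triangular end. Both $\mu_++\mu_-$ and $\mu_+\mu_-$ are rational functions of $x$ with denominator $C_{jk}$. The product is therefore a rational function of degree $O(N)$, and the same formula applies at $x_0$ for either choice of square roots. This function is nonzero, because its power series has constant term 1. The same argument applies to the product of the two entries of $U_i\mathbf 1$.

Exclude $0$ and the zeros of these functions, of all $C_{jk}$, and of all $\det L$. This removes $O(N^2)$ points and ensures items 1 and 2.

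**Many values.** For one dial, let $\pi(x)$ be the fraction of ordered pairs of settings for which $\det(y_1^\sigma,y_1^{\sigma'})$ vanishes at $x$. By Lemma C.6,

$$\mathbb E_{x\in\mathbb F_q}\,\pi(x)\le 2N/q+2^{-\ell}\le3N/q.$$

There are at most $N$ dials. By Markov's inequality, all of them satisfy $\pi(x)\le N^3/q$, except at $3q/N$ points or fewer. For large $N$, some point $x_0$ survives all the exclusions.

If all the vectors $y_1^\sigma(x_0)$ lie on $k\geq1$ lines through the origin, Cauchy–Schwarz gives $\pi(x_0)\ge1/k$. So the nonzero ones represent at least $q/N^3$ directions. The invertible map $z\mapsto\lambda\odot U_pz$ preserves this count. Discard the two coordinate directions and keep the more frequent character. At least $q/(2N^3)-1\ge2q^{8/9}$ values remain. ∎

### C.5 Programming an Edge

Write $D(y)=\mathrm{diag}(1,y)$.

**Lemma C.8.** *Let $W_0,\dots,W_9$ be invertible matrices over $\mathbb F_q$ without zero entries, and let $Y_1,\dots,Y_9$ be as in Lemma C.7. The products*

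$$W_0D(y_1)W_1\cdots D(y_9)W_9,\qquad y_i\in Y_i,$$

*fill a coset of $\mathcal G=\mathrm{PSL}_2(\mathbb F_q)$ in $\mathrm{PGL}_2(\mathbb F_q)$.*

*Proof.* Consider $D(y_1)Q(y_2)D(y_3)$, where $Q(y)=W_1D(y)W_2$. Each entry of $Q(y)$ is a nonconstant linear polynomial. Discard the at most four values of $y_2$ at which an entry vanishes.

The quantity $Q_{00}Q_{11}/\det Q$ is unchanged by scaling and by multiplication with invertible diagonal matrices on either side. Its numerator has degree exactly 2 in $y_2$, and its denominator is a nonzero multiple of $y_2$. Thus the projective class of $D(y_1)Q(y_2)D(y_3)$ leaves at most two choices for $y_2$. Each choice determines $y_1$ and $y_3$. The number of classes is therefore at least

$$\tfrac12|Y_1|(|Y_2|-4)|Y_3|\ge2q^{8/3}.$$

Split the full product into three consecutive blocks, each containing three of the $D(y_i)$. This gives sets $X_1,X_2,X_3$ of at least that size. Each lies in one coset of $\mathcal G$, since its determinants have constant character.

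Choose $g_i\in X_i$. As $\mathcal G$ is normal, the sets

$$X_1g_1^{-1},\qquad g_1X_2(g_1g_2)^{-1},\qquad g_1g_2X_3(g_1g_2g_3)^{-1}$$

lie in $\mathcal G$. Their sizes multiply to at least $8q^8$, which exceeds $2|\mathcal G|^3/(q-1)$ because $|\mathcal G|\le q^3/2$. By (A5), $X_1X_2X_3=\mathcal Gg_1g_2g_3$. ∎

### C.6 Completing the Reduction

The number of independent sets of $G$ is

$$Z=\sum_{c\in\{0,1\}^{V(G)}}\ \prod_{uv\in E(G)}B_{uv}(c_u,c_v),\qquad B_{uv}=\begin{pmatrix}1&1\\1&0\end{pmatrix}. \tag{6}$$

Fix a prime $q\in[N^{30},2N^{30}]$ and find $x_0$ as in Lemma C.7 by exhaustive search. In $R_{F_\sigma}(x_0)$, sum out the dials and taps. Each vertex of $G$ retains a weight vector, coming from $\lambda$ and its stubs, whose entries are nonzero. Absorb it into the end matrix of one incident edge.

The result has the form (6), with edge matrices that can be set independently. By Lemma C.8, each edge realizes every invertible matrix whose determinant has one particular character, up to a computable nonzero scalar. We find the setting by trying all $2^{9\ell}=N^{O(1)}$ possibilities for that edge.

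It remains to match these characters. Let $\eta$ be a nonsquare. For two edges meeting at $v$, multiply one target matrix by $\eta^{c_v}$ and the other by $\eta^{-c_v}$. This preserves $Z$ modulo $q$ and flips the characters of both determinants. The line graph of $G$ is connected, so such moves along a spanning tree correct all edges except possibly one.

The sum (6) is linear in that last matrix. The group $\mathrm{SL}_2(\mathbb F_q)$ spans all $2\times2$ matrices, and so does each of its cosets in $\mathrm{GL}_2(\mathbb F_q)$. Write the last matrix as a combination of four matrices of the required character. Four applications of Lemma C.3 now give $Z\bmod q$.

For large $N$, the interval contains more than $N\geq n$ primes. Since $Z\le2^n$, the Chinese remainder theorem recovers $Z$.

Given $H$ and the grid model of Lemma C.1, this algorithm takes $N^{O(1)}$ steps and queries only instances on $H$. The grid model does not depend on $G$. Hardwire it and $H$, and answer the queries with copies of a circuit of size $\mathrm{Sh}(H)$. For large enough $C$, this gives $\mathrm{IS}(n)\le N^C\mathrm{Sh}(H)$. ∎

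## D Remaining Proofs

### D.1 A Lower Bound for Ordered ADDs

A *cut* divides a variable order into a prefix and a suffix.

**Lemma D.1.** *Let $H$ be a star join. Suppose every variable order has a cut and $m$ output tuples with the following property. Each of these tuples has two marked dimension variables on opposite sides of the cut, and neither occurs in another of the $m$ tuples. Then $\mathrm{ADD}(H^\circ)\ge2^m/(|\mathcal E|+1)$.*

*Proof.* Rank the $K$ isolated facts after all tuples of $H$. Let $t'=t''$ be the last of them, and let $a$ be the unjoined variable. Set the variables of the isolated facts to 1. Then $\Phi$ is finite exactly when no tuple of $H$ is present.

Given an ordered ADD, choose the cut and the $m$ tuples. Set the fact variables of all other tuples of $H$ to 0, and all remaining unmarked variables to 1. Describe the marked variables set to 1 before and after the cut by sets $X,Y\subseteq\{1,\dots,m\}$. Now $\Phi(X,Y)$ is finite exactly when $X\cap Y=\emptyset$.

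For each input $(X,X^c)$, record the node reached at the cut and the value of the remaining path. If $X$ and $X'$ have the same record, then $\Phi(X,X'^c)=\Phi(X,X^c)$. This value is finite, so $X\subseteq X'$. By symmetry, $X=X'$. There are therefore $2^m$ distinct records, and each node accounts for at most $|\mathcal E|+1$. ∎

### D.2 Proof of Theorem 3.3 and Corollary 3.4

Assume Hypothesis E, and put $n=\lfloor \mathrm{tw}(H)^{1/C}/\log N\rfloor$. Either $n$ is bounded by a constant, or Theorem 3.2 gives

$$n^\varepsilon\le C\log N+\log\mathrm{Sh}(H).$$

In both cases, $\mathrm{tw}(H)\le((n+1)\log N)^C$ is polynomially bounded in $\log(N\cdot\mathrm{Sh}(H))$. Proposition 3.1 gives the same type of bound for $\log\mathrm{ADD}(H)$.

For the converse, let $J_k$ have a dimension tuple for each vertex of the $k\times k$ grid and a fact for each edge. The grid is bipartite, so two dimension tables suffice.

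In any variable order, take the first cut at which a whole row or column has been read, say a row. At most one column is then complete, so at least $k-1$ columns have vertices on both sides. They supply $k-1$ disjoint crossing edges. Lemma D.1 gives $\log\mathrm{ADD}(J_k^\circ)=\Omega(k)$.

On the other hand, $|A|!\,\varphi(a)$ is a difference of two #P functions, which count the permutations with marginal contribution $1$ and $-1$. By #P-completeness, $\mathrm{Sh}(J_k^\circ)\le k^b\,\mathrm{IS}(k^b)$ for some constant $b$ and all large $k$.

If Hypothesis E fails, then $\log\mathrm{IS}(n)\le n^{o(1)}$ along an infinite sequence. Since $\mathrm{IS}$ is nondecreasing, $\log\mathrm{Sh}(J_k^\circ)\le k^{o(1)}$ for the corresponding $k=\lfloor n^{1/b}\rfloor$. This violates the claimed bound on $\log\mathrm{ADD}$.

For the corollary, (4)⇒(3) is Proposition 3.1. The implications (3)⇒(2)⇒(1) are the polynomial-overhead reductions in Theorems 4.2 and 4.1 of Karlaš et al. A quasi-polynomial algorithm gives quasi-polynomial circuits, so Theorem 3.3 yields (1)⇒(4). ∎

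### D.3 Proof of Theorem 4.1

**Algorithm.** We build an unordered tracking diagram. First read the constantly many added variables, recording the isolated facts that are present. Start with $j_0=0$ and repeat the following steps.

1. Read $d_{j_0+1},d_{j_0+2},\dots$ up to the first zero, at index $j_1$. If there is none, put $j_1=k+1$.
2. For each sensor $i$ in turn, read $r_{i,j_0}$, and then read $r_{i,j}$ and $f_{i,j}$ for each $j_0<j<j_1$. Remember the last two readings. Record tuple $(i,j)$ if both readings and $f_{i,j}$ equal 1.
3. If $j_1=k+1$, stop. Otherwise, read all $f_{i,j_1}$ without recording anything, and set $j_0=j_1$.

Every variable is read exactly once, and exactly the present tuples are recorded. A node stores $j_0$, $j_1$, the current position and two bits. There are $O(k^4)$ nodes. Lemma B.1 gives the counting oracle, and hence all Shapley values, in polynomial time.

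**Lower Bound.** Fix a variable order. Call a sensor *split* at a cut if it has readings on both sides.

Suppose some cut splits at least $k/3$ sensors. For $k/3$ of them, choose consecutive readings on opposite sides, mark them, and select their output tuple. Different sensors share no readings, so the condition of Lemma D.1 holds.

Otherwise, take the first cut before which $k/3$ sensors have all their readings. Fewer than $k/3$ sensors are split, so at least $k/3$ have all their readings after it. At least $k/2$ calendar variables lie on one side. Match $k/3$ of these variables $d_j$ to distinct sensors $i$ whose readings all lie on the other side. Select the tuples $(i,j)$ and mark $d_j$ and $r_{i,j}$. The chosen days and sensors are distinct, so the condition holds again.

Lemma D.1, with $m=k/3$ and $|\mathcal E|=O(k^2)$, completes the proof. ∎
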